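\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=420pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\newtheorem{theorem}{Theorem}

\begin{document}

\title[On-line interval coloring with vector and cardinality constraints]{Short Proofs of Lower Bounds for On-line Interval Coloring with Vector and Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In on-line $(k,d)$ interval coloring, every interval carries a vector from $[0,1]^d$. At each point a color may hold at most $k$ intervals, of total weight at most $1$ in each coordinate.
For $d\geq2$ and $k,m\geq1$, Gutowski and Mikos proved that every deterministic algorithm can be made to use $(5m-3)\frac{d}{\log d+3}$ colors on an input for which $m\left(\frac dk+\log d+3\right)$ colors suffice.

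We give a short, self-contained proof that represents a forest by nested intervals.
It forces $md$ colors on an input for which $m\max\{2,\ceil{d/k}\}$ colors suffice, so the deterministic competitive ratio is at least $\min\{d/2,k\}$ when interval lengths are unrestricted.
A separate argument recovers the bound of Gutowski and Mikos for unit intervals, using only copies of one interval.
\end{abstract}

\maketitle

\section{Introduction}

We describe on-line coloring as a game between \emph{Presenter} and \emph{Algorithm}.
In the \emph{on-line graph coloring game}, Presenter reveals vertices one at a time, each with its edges to the earlier ones.
Algorithm colors each vertex at once and for good, and must give different colors to adjacent vertices.

In the \emph{on-line $(k,d)$ interval coloring game}, Presenter instead reveals closed intervals of the real line, each with a vector of \emph{weights} from $[0,1]^d$.
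The same interval may occur several times.
A coloring is \emph{valid} if, for every color and every point, the intervals of that color containing that point obey two rules:
there are at most $k$ of them (the \emph{cardinality constraint}), and their weights add up to at most $1$ in each coordinate (the \emph{vector constraint}).
Algorithm has to keep its coloring valid.
In the \emph{unit} game all intervals must have length $1$.

A family of weighted intervals is \emph{$c$-colorable} if it has a valid coloring with at most $c$ colors.
The \emph{competitive ratio} of a game is the infimum of the numbers $\rho$ such that some strategy of Algorithm uses at most $\rho c$ colors whenever the input is $c$-colorable.
Presenter sees all of Algorithm's answers, so our bounds concern deterministic algorithms.
The parameters $d,k,m$ are positive integers, and logarithms are to base $2$.

\subsection{Previous work}

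Kierstead and Trotter~\cite{KT} showed that ordinary on-line interval coloring has competitive ratio $3$.
Vector and cardinality constraints were added by Epstein and Levy~\cite{ELpacking}, who designed competitive algorithms for these variants.

The main theorem of Gutowski and Mikos~\cite[Theorem~3]{GM} says that, for $d\geq2$, Presenter can force $(5m-3)\frac{d}{\log d+3}$ colors on an $m\left(\frac dk+\log d+3\right)$-colorable family.
Their proof has three layers.
It extends the graph strategy of Halld\'orsson and Szegedy~\cite{HS} to color classes of bounded size.
It then turns vertices into vectors, following the work of Azar, Cohen, Kamara and Shepherd~\cite{ACKS} on vector bin packing.
Finally, it places many copies of this strategy on the line, by an induction in the style of~\cite{KT} with a pigeonhole argument and two cases.
With a different last layer, a three-phase separation strategy based on~\cite{ELvariants,ELpacking}, they force $\floor{\frac{5m}2}\frac{d}{\log d+3}$ colors in the unit game, with the same bound on colorability~\cite[Theorem~4]{GM}.

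More recently, Li, Pankratov and Zhu~\cite{LPZ} simplified the reduction of~\cite{ACKS}.
Kawarabayashi, Yoneda and Yoneda~\cite{KYY} found a short strategy that forces $n/2$ colors on a $2\ceil{\log n}$-colorable graph with $n$ vertices.
This improves the ratio obtained in~\cite{HS}, although for $n=d$ and large $d$ and $k$ its palette exceeds what the above theorems allow at $m=1$.

Our starting point is older.
Bean~\cite{Bean} and Gy\'arf\'as and Lehel~\cite{GL} forced arbitrarily many colors on forests by repeatedly joining a new vertex to differently colored vertices of earlier trees.
Versions of that strategy were realized with disks and squares by Erlebach and Fiala~\cite{EF}, and in overlap graphs of intervals by Pawlik et al.~\cite{Pawlik}.

\subsection{Our results}

For $d\geq2$ we force $md$ colors on an $m\max\{2,\ceil{d/k}\}$-colorable family of intervals of various lengths (Theorem~\ref{thm:linear}).
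The main theorem of~\cite{GM} follows for all its parameters (Theorem~\ref{thm:GM}).
The proof consists of a greedy rule for growing a forest, a formula for the intervals and their weights, and a coloring by depth.
It needs neither the Halld\'orsson--Szegedy strategy nor the Kierstead--Trotter induction.

The greedy rule is a version of the classical forest strategy.
Encoding an edge by one heavy and one light weight comes from~\cite{ACKS}, and geometrically decreasing weights appear in~\cite{GM}.
What we add is that all nodes on one level of the forest can share a coordinate.
The dimension then has to match only the height of the forest, and the exponential size of the forest costs nothing.

Section~\ref{sec:unit} is not needed for the main theorem.
It proves the bound of~\cite{GM} for unit intervals without a separation strategy, by combining ideas from~\cite{HS} and~\cite{KYY}.

\section{Graph coloring}\label{sec:graph}

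Fix $d$ and $m$.
The \emph{forest game} builds a rooted forest in steps $t=1,2,\ldots$, starting from the empty forest.
In step $t$, Presenter chooses a \emph{level} $\ell(t)\in\{1,\ldots,d\}$ and adds a new root $t$, which becomes the parent of every current root of level less than $\ell(t)$.
Algorithm then puts $m$ distinct colors on $t$, none of which may appear on a child of $t$.
This is on-line graph coloring in which each node stands for a clique of size $m$.
Note that a parent is always later than its child and has a higher level.

\begin{theorem}\label{thm:forest}
In the forest game, Presenter can force at least $md$ colors in finitely many steps.
\end{theorem}

\begin{proof}
While fewer than $md$ colors are in use, Presenter chooses as the next level
\begin{quote}
the least $j\geq1$ such that the roots of level at most $j$ together carry fewer than $mj$ colors.
\end{quote}
Such a $j\leq d$ exists, since $d$ has this property.
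By minimality, the children of the new node carry at least $m(j-1)$ colors.
Together with the new node they carry at least $mj$ colors, which is more than the roots of level at most $j$ did.
So the new node has a color that was on no root of level $j$.

Let $n_i$ be the number of colors on the roots of level exactly $i$.
Roots of level at least $j$ remain roots, so the step increases $n_j$ and leaves $n_{j+1},\ldots,n_d$ unchanged.
Thus $(n_d,\ldots,n_1)$ increases lexicographically in every step.
While play continues, this vector stays in the finite set $\{0,\ldots,md-1\}^d$, so play must stop.
\end{proof}

\section{Interval coloring}\label{sec:interval}

\begin{theorem}\label{thm:linear}
Let $d\geq2$ and $k,m\geq1$, and put $q=\max\{2,\ceil{d/k}\}$.
In the on-line $(k,d)$ interval coloring game, Presenter can force at least $md$ colors on an $mq$-colorable family.
\end{theorem}

\begin{proof}
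Let $e_1,\ldots,e_d$ be the standard basis of $\mathbb R^d$, and put $\eps_t=3^{-t}$, so that
\begin{equation}\label{eq:tail}
\sum_{u\geq1}2\eps_u=1
\qquad\text{and}\qquad
\sum_{u>s}2\eps_u=\eps_s .
\end{equation}
Presenter follows the strategy of Theorem~\ref{thm:forest}.
Let $a(t)$ be the last node before $t$ whose level is at least $\ell(t)$, or $0$ if there is none.
For node $t$, Presenter reveals $m$ copies of the interval $I_t$ with weight vector $w_t$, where
\[
I_t=\left[a(t)+\tfrac12,\;t\right],
\qquad
w_t=(1-\eps_t)\,e_{\ell(t)}+\sum_{u\text{ child of }t}2\eps_u\,e_{\ell(u)} .
\]
Table~\ref{tab:example} gives an example.
No child of $t$ has level $\ell(t)$, so $w_t\in[0,1]^d$ by~\eqref{eq:tail}.
For $s<t$ we claim that
\begin{equation}\label{eq:nested}
I_s\cap I_t\neq\emptyset
\quad\Longrightarrow\quad
t\text{ is an ancestor of }s .
\end{equation}
Indeed, if the intervals meet then $s>a(t)$, so the nodes $s,\ldots,t-1$ all have level less than $\ell(t)$.
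Just before step $t$, one of them is the root of the tree containing $s$, and it becomes a child of $t$.

\begin{table}[ht]
\caption{A play with $d=3$ and $m=1$. Algorithm uses three colors, but for $k\geq2$ the classes $\{1,3,6\}$ and $\{2,4,5\}$ form a valid coloring.}
\label{tab:example}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccclc}
\hline
$t$ & $\ell(t)$ & children & $I_t$ & $w_t$ & color\\
\hline
1 & 1 & none & $[\frac12,1]$ & $(1-\eps_1,\ 0,\ 0)$ & A\\
2 & 2 & 1 & $[\frac12,2]$ & $(2\eps_1,\ 1-\eps_2,\ 0)$ & B\\
3 & 1 & none & $[\frac52,3]$ & $(1-\eps_3,\ 0,\ 0)$ & B\\
4 & 2 & 3 & $[\frac52,4]$ & $(2\eps_3,\ 1-\eps_4,\ 0)$ & A\\
5 & 1 & none & $[\frac92,5]$ & $(1-\eps_5,\ 0,\ 0)$ & A\\
6 & 3 & 2, 4, 5 & $[\frac12,6]$ & $(2\eps_5,\ 2\eps_2+2\eps_4,\ 1-\eps_6)$ & C\\
\hline
\end{tabular}
\end{table}

\smallskip\noindent\emph{Algorithm uses at least $md$ colors.}
The copies of $I_t$ get distinct colors, because $2(1-\eps_t)>1$.
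Let $u$ be a child of $t$.
It remained a root until step $t$, so the nodes $u,\ldots,t-1$ have level at most $\ell(u)<\ell(t)$.
Hence $a(t)<u$, and the point $u$ lies in both $I_u$ and $I_t$.
In coordinate $\ell(u)$ their weights add up to at least $(1-\eps_u)+2\eps_u>1$, so copies of $I_u$ and $I_t$ never share a color.
Thus Algorithm's answers are legal in the forest game, and Theorem~\ref{thm:forest} applies.

\smallskip\noindent\emph{The family is $mq$-colorable.}
Let $h(t)$ be the depth of $t$ in the final forest.
As levels increase towards the root, $0\leq h(t)\leq d-1$.
Give the $i$-th copy of $I_t$ the color $(i,\,h(t)\bmod q)$.

Fix a color and a point, and let $S$ be the set of nodes that have a copy of this color containing this point.
Each node of $S$ has exactly one such copy.
By~\eqref{eq:nested}, $S$ lies on one path from a root to a leaf, so its nodes have distinct levels and distinct depths.
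These depths are congruent modulo $q$.
Therefore $|S|\leq\ceil{d/q}\leq k$, and, as $q\geq2$, no node of $S$ has its parent in $S$.

It remains to bound the total weight of $S$ in a coordinate $j$.
Each node $u$ of level $j$ accounts for $1-\eps_u$ if it is in $S$, and for $2\eps_u$ if its parent is in $S$; there are no other terms.
If $S$ has no node of level $j$, the total is at most $1$ by~\eqref{eq:tail}.
Otherwise it has exactly one, say $s$.
Let $u$ be any node of level $j$ whose parent $t$ is in $S$.
Since $\ell(t)>j$, the node $t$ is an ancestor of $s$, and it is not the parent $s'$ of $s$.
Thus $s<s'<t$.
Step $s'$ leaves no root of level $j$, whereas $u$ is a root from its creation until step $t$.
So $u>s'>s$, and the total weight is at most
\[
1-\eps_s+\sum_{u>s}2\eps_u=1 .\qedhere
\]
\end{proof}

\begin{theorem}[Gutowski, Mikos~\cite{GM}]\label{thm:GM}
Let $d\geq2$ and $k,m\geq1$.
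In the on-line $(k,d)$ interval coloring game, Presenter can force at least $(5m-3)\frac{d}{\log d+3}$ colors on an $m\left(\frac dk+\log d+3\right)$-colorable family.
\end{theorem}

\begin{proof}
For $d\geq4$ apply Theorem~\ref{thm:linear}, noting that $\log d+3\geq5$ and $q\leq\frac dk+2$.
For $d\in\{2,3\}$ we have $\frac{5d}{\log d+3}<4\leq\log d+3$, so it is enough to reveal $4m$ copies of $[0,1]$ with all weights equal to $1$.
\end{proof}

Apply Theorem~\ref{thm:linear} in dimension $\min\{d,2k\}$ and pad the vectors with zeros.
Then $q=2$, so for $d\geq2$ the competitive ratio is at least $\min\{d/2,k\}$.
Also, only the vector constraint was used against Algorithm.
Hence, in the game without a cardinality constraint, the same strategy forces $md$ colors on a $2m$-colorable family.

\section{Unit interval coloring}\label{sec:unit}

The next statement contains \cite[Theorem~4]{GM}.

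\begin{theorem}\label{thm:unit}
Let $d\geq2$ and $k,m\geq1$.
In the on-line $(k,d)$ interval coloring game, Presenter can force at least $\frac{5m}{2}\cdot\frac{d}{\log d+3}$ colors on an $m\left(\frac dk+\log d+3\right)$-colorable family in which every interval is $[0,1]$.
\end{theorem}

\begin{proof}
For $d\in\{2,3\}$ use the same $4m$ intervals as in Theorem~\ref{thm:GM}.
So let $d\geq4$ and $b=\floor{\log d}+3$. Then $b\geq5$ and $4d<2^b$.
We first force $\frac{5d}{2b}$ colors in the graph coloring game, on a $b$-colorable graph with at most $d$ vertices.
As in~\cite{HS}, each vertex has a list of colors that Presenter may give it, and as in~\cite{KYY}, Presenter postpones the choice.
We call Presenter's colors \emph{hues}, and a \emph{class} is a color class of Algorithm.

\smallskip\noindent\emph{The graph.}
Split $b$ hues into two parts, of sizes $b_1=\floor{b/2}$ and $b_2=\ceil{b/2}$.
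Put $r=\floor{(b+1)/4}$, except that $r=1$ if $b=7$.
A \emph{list} is a set with exactly $r$ hues from each part, so there are $N=\binom{b_1}{r}\binom{b_2}{r}$ lists.
While there are fewer than $d$ vertices and fewer than $N$ classes, Presenter does the following.
\begin{enumerate}
\item Choose a list $L$ that does not belong to the first vertex of any class.
Reveal a vertex with list $L$, adjacent exactly to the vertices that already have a hue outside $L$.
\item If the class of the new vertex now has $r+1$ members, give them distinct hues from a single part, each from its own list.
\end{enumerate}
To carry out (2), give the first member a hue from its list that is not in $L$, and treat the others greedily, in order of arrival, within the part containing that hue.
Each has $r$ options, of which at most $r-1$ are taken; for the last member this holds because the first hue is not in $L$.

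At the end, give each vertex without a hue any hue from its list.
By (1), adjacent vertices have different hues, so the graph is $b$-colorable.
No list contains $r+1$ hues from one part.
Thus, once a class has $r+1$ members, every later vertex has a neighbor in it, and the class stops growing.
Algorithm therefore uses at least $\min\{N,d/(r+1)\}$ colors.

Both terms are at least $\frac{5d}{2b}$.
The inequality $r+1\leq2b/5$ is immediate for $5\leq b\leq8$, and follows from $r+1\leq(b+5)/4$ for $b\geq9$.
If $b=7$, then $d\leq31$ and $N=12>\frac{5d}{14}$.
Otherwise $b_1,b_2\in\{2r-1,2r,2r+1\}$, so both factors of $N$ are middle binomial coefficients.
The standard estimate $\binom{n}{\floor{n/2}}\geq2^n/\sqrt{2n+2}$ gives
\[
N\geq\frac{2^b}{2\sqrt{(b_1+1)(b_2+1)}}\geq\frac{2^b}{b+2}>\frac{4d}{b+2}\geq\frac{5d}{2b}.
\]

\smallskip\noindent\emph{The vectors.}
Presenter runs this strategy afresh in each of $m$ phases, with the encoding of~\cite{GM}.
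In phase $p$ put $\delta_p=(2d)^{-p-1}$.
The $t$-th vertex of the phase becomes a copy of $[0,1]$ with weight $1-d\delta_p$ in coordinate $t$, weight $2d\delta_p$ in coordinate $s$ for each earlier neighbor $s$, and weight $\delta_p$ elsewhere.

Adjacent vertices get different colors, since $(1-d\delta_p)+2d\delta_p>1$.
So do vertices from phases $p<p'$: every weight of the earlier one is at least $\delta_p$, some weight of the later one is $1-d\delta_{p'}$, and $\delta_p>d\delta_{p'}$.
Hence Algorithm uses at least $m\cdot\frac{5d}{2b}\geq\frac{5m}{2}\cdot\frac{d}{\log d+3}$ colors.

Now take the vertices of one hue in phase $p$.
Their total weight is at most $1-d\delta_p+(d-1)\delta_p\leq1$ in a coordinate indexed by one of them, and at most $2d^2\delta_p\leq1$ in any other coordinate.
Split each such set into as few groups of size at most $k$ as possible, and give every group its own color.
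This coloring is valid and uses at most $\frac dk+b\leq\frac dk+\log d+3$ colors per phase.
\end{proof}

\end{document}
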